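# Single-loop augmented Lagrangian methods with a vanishing penalty: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty $\rho_k$ of an Augmented Lagrangian Method (ALM) is usually constant or increasing. We ask how fast it may tend to zero when each iteration consists of one projected gradient step and one multiplier update. For convex problems with nonlinear conic constraints and a bounded solution set, every nonincreasing penalty with $k\rho_k\to\infty$ gives bounded iterates that approach the set of KKT points. Every penalty with $k\rho_k$ bounded fails on a problem in one variable. The proof rests on a last-iterate estimate which, even for a constant penalty, improves the usual dependence on the size of the multipliers. For equality and inequality constraints, we also prove almost sure convergence with mini-batch gradients.

**Keywords** Constrained optimization · Augmented Lagrangian · Vanishing penalty · Last-iterate convergence

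**Mathematics Subject Classification (2020)** 65K05 · 90C25 · 90C30 · 90C15

## 1 Introduction

Many problems in signal processing, learning and operations research take the form

$$\text{minimize } h(u)\quad\text{subject to } c(u)\in S,\ u\in C, \tag{1.1}$$

where $h$ and $c$ are smooth, $S$ is a closed convex cone and $C$ is a closed convex set. The classical ALM [2] minimizes an augmented Lagrangian with penalty $\rho_k$ and then updates the multiplier. A *single-loop* ALM replaces the minimization by one projected gradient step.

Papadimitriou and Vũ [1] propose a stochastic single-loop ALM with an unusual penalty rule. The product of $\rho_k$ and the squared constraint residual may not exceed the squared length of any earlier primal step. The penalty can therefore tend to zero while the primal stepsize does not. To deduce feasibility from this rule, [1, Corollary 3] assumes that $k\rho_k\to\infty$, and it also assumes bounded iterates. This suggests a question about the underlying iteration, with no rule attached:

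*How fast may the penalty of a single-loop ALM vanish?*

With exact minimization, $\sum_k\rho_k=\infty$ suffices on convex problems [3, 4]. With one gradient step, the standard analysis only bounds the primal iterates by $O(\rho_k^{-1/2})$, and it gives no last-iterate feasibility beyond $\rho_k=k^{-1/2}$. We show that the threshold is the condition $k\rho_k\to\infty$ of [1].

**Contribution:** The results concern convex problems and a constant primal stepsize.

- We bound the KKT residual of the last iterate for every nonincreasing penalty sequence, including adaptively chosen ones (Theorem 1).
- If $k\rho_k\to\infty$ and the solution set is bounded, the iterates are bounded and approach the KKT set. The constraint residual is $O((k\rho_k)^{-1/2})$ (Theorem 2). No strong convexity, error bound or polyhedrality is required.
- For equality and inequality constraints and regularly decreasing penalties, the whole sequence converges almost surely under the mini-batch criterion of [1], even if the solution set is unbounded (Theorem 3).
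- If $k\rho_k$ is bounded, the constraint violation can be unbounded (Theorem 4). This includes $\rho_k=a/(k+1)$ for every $a>0$.

**Structure:** Section 2 fixes the notation and Section 3 states the algorithm. Section 4 proves the convergence results and their sharpness. Section 5 treats iteration complexity. Section 6 discusses earlier work and returns to the penalty rule of [1].

## 2 Preliminaries

**Notations.** The projection onto a closed convex set $X$, the distance to $X$ and the normal cone of $X$ are denoted by $P_X$, $d_X$ and $N_X$. We write $D=S^\ominus$ for the polar cone of $S$, so that $N_D(\lambda)=S\cap\lambda^\perp$ for $\lambda\in D$. The space $\mathbb R^m$ may carry any inner product, including the weighted one of [1]. The adjoint of the Jacobian $J_c(u)$ is $J_c(u)^\intercal$. The Lagrangian is $L(u,\lambda)=h(u)+\langle\lambda\mid c(u)\rangle$.

**Problem 1** Solve (1.1) under the following hypotheses.

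(i) The function $h\colon\mathbb R^K\to\mathbb R$ is convex and has a $\mu_h$-Lipschitz gradient.

(ii) The map $c\colon\mathbb R^K\to\mathbb R^m$ has a $\mu_c$-Lipschitz Jacobian, $\mu_0=\sup_{u\in C}\|J_c(u)\|$ is finite, and $\langle\lambda\mid c(\cdot)\rangle$ is convex for every $\lambda\in D$.

(iii) There is a KKT pair, that is, a pair $(u,\lambda)\in C\times D$ with $-\nabla_1L(u,\lambda)\in N_C(u)$ and $c(u)\in N_D(\lambda)$.

The KKT pairs are the saddle points of $L$ on $C\times D$. They form a product $\mathcal U\times\mathcal M$, where $\mathcal U$ is the solution set. The optimal value is denoted by $h^*$. The augmented Lagrangian and its primal gradient are

$$\mathcal L_\rho(u,\lambda)=\max_{y\in D}\Big\{L(u,y)-\frac{\|y-\lambda\|^2}{2\rho}\Big\},\qquad \nabla_1\mathcal L_\rho(u,\lambda)=\nabla_1L\big(u,P_D(\lambda+\rho c(u))\big). \tag{2.1}$$

For $\lambda\in D$, set $B_\lambda(x,y)=L(x,\lambda)-L(y,\lambda)-\langle\nabla_1L(y,\lambda)\mid x-y\rangle$. We use three standard results.

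**Lemma 1** ([5, Theorems 3.16 and 18.15])

*(i) If $x^+=P_X(x-sg)$, $s>0$ and $y\in X$, then*
$$2s\langle g\mid x^+-y\rangle\le\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2.$$

*(ii) If $\lambda\in D$ and $\ell\ge\mu_h+\mu_c\|\lambda\|$, then*
$$0\le 2B_\lambda(x,y)\le\ell\|x-y\|^2,\qquad \|\nabla_1L(x,\lambda)-\nabla_1L(y,\lambda)\|^2\le2\ell B_\lambda(x,y).$$

**Lemma 2** ([6]) *Let $Y$ be a polyhedron and let $A$ be an affine map such that $Y_0=\{y\in Y\mid A(y)=0\}$ is nonempty. There is $\kappa$ such that $d_{Y_0}(y)\le\kappa\|A(y)\|$ for all $y\in Y$.*

**Lemma 3** ([7]) *Let $z_k,\theta_k,\zeta_k$ be nonnegative and adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbf E[z_{k+1}|\mathcal F_k]\le z_k-\theta_k+\zeta_k$ and $\sum_k\zeta_k<\infty$ almost surely (a.s.). Then a.s. $(z_k)$ converges and $\sum_k\theta_k<\infty$.*

## 3 Algorithm

We keep the primal and dual updates of [1, Algorithm 2], fix the primal stepsize, and leave the penalty free. The dual stepsize equals $\rho_k$, which is the value selected by [1, (3.19)] when $\rho_k$ is small.

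> **Algorithm 1** Single-loop ALM with nonincreasing penalty
>
> ▷ **Initialization.** Choose $u_0\in C$, $\lambda_0\in D$ and $t,\rho_0>0$ with $t\rho_0\mu_0^2\le1/2$.
>
> **For** $k=0,1,\dots$
>
> ▷ **Step 1.** Set $v_k=P_D(\lambda_k+\rho_kc(u_k))$. Compute $g_k=\nabla_1L(u_k,v_k)$, or an estimate $g_k+\eta_k$ of it.
>
> ▷ **Step 2.** Set $u_{k+1}=P_C(u_k-t(g_k+\eta_k))$.
>
> ▷ **Step 3.** Set $\lambda_{k+1}=P_D(\lambda_k+\rho_kc(u_{k+1}))$.
>
> ▷ **Step 4.** Choose $\rho_{k+1}\in\,]0,\rho_k]$.

Fix a KKT pair $(u^*,\lambda^*)$ and define

$$\Lambda^2=\|\lambda_0-\lambda^*\|^2+\frac{\rho_0}{t}\|u_0-u^*\|^2,\qquad \ell=\mu_h+\mu_c(\|\lambda^*\|+2\Lambda),\qquad R_k=\max_{j\le k+1}\|u_j-u^*\|.$$

The deterministic results use the following assumption.

**Assumption 1** *For all $k$, $\eta_k=0$. Moreover, $t(\ell+\rho_0\mu_0^2)\le1/2$.*

The inequality holds for all small $t$, since $t\Lambda\to0$ as $t\to0$. For affine constraints, it does not involve the starting point or the multiplier.

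Set

$$a_k=u_{k+1}-u_k,\quad \gamma_k=c(u_{k+1})-c(u_k),\quad e_k=\lambda_{k+1}-v_k,$$
$$r_k=\frac{\lambda_{k+1}-\lambda_k}{\rho_k},\qquad \tilde r_k=\frac{v_k-\lambda_k}{\rho_k}.$$

The properties of projections give

$$c(u_{k+1})-r_k\in N_D(\lambda_{k+1}),\qquad c(u_k)-\tilde r_k\in N_D(v_k),\qquad \|e_k\|\le\rho_k\|\gamma_k\|\le\rho_k\mu_0\|a_k\|. \tag{3.1}$$

In particular, $d_S(c(u_{k+1}))\le\|r_k\|$ and $\langle\lambda_{k+1}\mid c(u_{k+1})\rangle=\langle\lambda_{k+1}\mid r_k\rangle$. Thus $r_k$ controls feasibility and complementarity. When $\eta_k=0$, stationarity is measured by

$$p_k=\nabla_1L(u_{k+1},\lambda_{k+1})-g_k-a_k/t\ \in\ \nabla_1L(u_{k+1},\lambda_{k+1})+N_C(u_{k+1}). \tag{3.2}$$

We combine the two residuals in

$$W_k=t\|p_k\|^2+\rho_k\|r_k\|^2.$$

## 4 Convergence Properties

The argument has four steps.

(i) A distance inequality bounds the multipliers, but lets the primal iterates grow like $\rho_k^{-1/2}$ (Lemmas 4 and 5).

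(ii) The residual $W_k$ decreases by a multiple of $\|p_k-p_{k-1}\|^2$ (Lemma 6).

(iii) On a bounded trajectory, the residual cannot stay large while $p_k$ varies little (Lemma 7). Together with (ii), this bounds $W_k$ in terms of $R_k$ (Theorem 1).

(iv) If $k\rho_k\to\infty$, the constraint residual is $o(1+R_k)$, and this forces $R_k$ to be bounded (Theorem 2).

### 4.1 Auxiliary Results

**Lemma 4** *Let $(u,\lambda)$ be a KKT pair and suppose that*

$$t(\mu_h+\mu_c\|v_k\|+\rho_0\mu_0^2)\le1/2. \tag{4.1}$$

*Then*

$$\frac{\|u_{k+1}-u\|^2}{t}+\frac{\|\lambda_{k+1}-\lambda\|^2}{\rho_k}+\Theta_k(u)\le\frac{\|u_k-u\|^2}{t}+\frac{\|\lambda_k-\lambda\|^2}{\rho_k}-2\langle\eta_k\mid u_{k+1}-u\rangle, \tag{4.2}$$

*where $\Theta_k(u)$ is the following sum of nonnegative terms:*

$$\Theta_k(u)=\frac{\|a_k\|^2}{2t}+\rho_k\|\tilde r_k\|^2+2B_{v_k}(u,u_k)+2|\langle v_k\mid c(u)\rangle|.$$

*Proof.* Apply Lemma 1(i) to the three projections of the iteration:

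$$\begin{aligned}
2t\langle g_k+\eta_k\mid u_{k+1}-u\rangle&\le\|u_k-u\|^2-\|u_{k+1}-u\|^2-\|a_k\|^2,\\
2\rho_k\langle c(u_{k+1})\mid\lambda-\lambda_{k+1}\rangle&\le\|\lambda_k-\lambda\|^2-\|\lambda_{k+1}-\lambda\|^2-\rho_k^2\|r_k\|^2,\\
2\rho_k\langle c(u_k)\mid e_k\rangle&\le\rho_k^2\|r_k\|^2-\|e_k\|^2-\rho_k^2\|\tilde r_k\|^2.
\end{aligned}$$

Divide by $t$, $\rho_k$ and $\rho_k$ respectively, and add. Apart from the term in $\eta_k$, the left-hand side equals

$$2\big[L(u_{k+1},\lambda)-L(u,v_k)+B_{v_k}(u,u_k)-B_{v_k}(u_{k+1},u_k)-\langle\gamma_k\mid e_k\rangle\big].$$

Here $L(u_{k+1},\lambda)\ge h^*$ and $L(u,v_k)=h^*-|\langle v_k\mid c(u)\rangle|$. Moreover,

$$2B_{v_k}(u_{k+1},u_k)\le(\mu_h+\mu_c\|v_k\|)\|a_k\|^2,\qquad 2\langle\gamma_k\mid e_k\rangle\le\rho_k\mu_0^2\|a_k\|^2+\|e_k\|^2/\rho_k.$$

Condition (4.1) now gives (4.2). □

For a KKT pair $(u,\lambda)$, put $Z_k(u,\lambda)=\|\lambda_k-\lambda\|^2+\rho_k\|u_k-u\|^2/t$. Since $\lambda=P_D(\lambda+\rho_kc(u))$,

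$$\|v_k-\lambda\|\le\|\lambda_k-\lambda\|+\rho_k\mu_0\|u_k-u\|\le2\sqrt{Z_k(u,\lambda)}. \tag{4.3}$$

**Lemma 5** *Under Assumption 1, $(Z_k(u,\lambda))_k$ is nonincreasing for every KKT pair. Moreover, $\|\lambda_k-\lambda^*\|\le\Lambda$ and $R_k\le\Lambda\sqrt{t/\rho_k}$.*

*Proof.* Suppose that $Z_k(u^*,\lambda^*)\le\Lambda^2$, which holds for $k=0$. Then (4.3) implies (4.1). Multiplying (4.2) by $\rho_k$ gives, for every KKT pair,

$$Z_{k+1}(u,\lambda)\le\|\lambda_{k+1}-\lambda\|^2+\rho_k\|u_{k+1}-u\|^2/t\le Z_k(u,\lambda).$$

All assertions follow by induction. □

**Lemma 6** *Under Assumption 1, $\|tp_k+a_k\|\le\|a_k\|/2$ for $k\ge0$, and*

$$W_k+\frac t2\|p_k-p_{k-1}\|^2\le W_{k-1}\qquad(k\ge1). \tag{4.4}$$

*Proof.* Let $y_k=\nabla_1L(u_{k+1},\lambda_{k+1})-\nabla_1L(u_k,\lambda_{k+1})$. By (3.2),

$$a_k=-tp_k+t\big(y_k+J_c(u_k)^\intercal e_k\big). \tag{4.5}$$

Lemma 5 gives $\|y_k\|\le\ell\|a_k\|$. With (3.1), this proves the first assertion.

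Let $k\ge1$, $q_k=p_k-p_{k-1}$ and $b_k=B_{\lambda_{k+1}}(u_k,u_{k+1})$. Convexity and (3.2) yield

$$\begin{aligned}
L(u_k,\lambda_{k+1})&\ge L(u_{k+1},\lambda_{k+1})-\langle p_k\mid a_k\rangle+b_k,\\
L(u_{k+1},\lambda_k)&\ge L(u_k,\lambda_k)+\langle p_{k-1}\mid a_k\rangle.
\end{aligned} \tag{4.6}$$

Their sum is

$$\rho_k\langle\gamma_k\mid r_k\rangle\le\langle q_k\mid a_k\rangle-b_k. \tag{4.7}$$

Next, (3.1) provides normals to $D$ at $\lambda_k$, $v_k$ and $\lambda_{k+1}$. Test them against $v_k$, $\lambda_{k+1}$ and $\lambda_k$ respectively:

$$\langle c(u_k)-r_{k-1}\mid\tilde r_k\rangle\le0,\quad \langle c(u_k)-\tilde r_k\mid r_k-\tilde r_k\rangle\le0,\quad \langle r_k-c(u_{k+1})\mid r_k\rangle\le0. \tag{4.8}$$

Adding these and completing squares gives

$$\|r_k\|^2-\|r_{k-1}\|^2+\|r_k-\tilde r_k\|^2+\|\tilde r_k-r_{k-1}\|^2\le2\langle\gamma_k\mid r_k\rangle.$$

Since $e_k=\rho_k(r_k-\tilde r_k)$, it follows from (4.7) that

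$$\rho_k\|r_k\|^2-\rho_k\|r_{k-1}\|^2+\|e_k\|^2/\rho_k+2b_k\le2\langle q_k\mid a_k\rangle. \tag{4.9}$$

By (4.5), the right-hand side equals

$$t\|p_{k-1}\|^2-t\|p_k\|^2-t\|q_k\|^2+2t\langle q_k\mid y_k+J_c(u_k)^\intercal e_k\rangle.$$

Lemma 1(ii) gives $\|y_k\|^2\le2\ell b_k$. By Young's inequality, the last term is therefore at most

$$t^2(\ell+\rho_k\mu_0^2)\|q_k\|^2+2b_k+\|e_k\|^2/\rho_k.$$

Substitute this in (4.9), and use Assumption 1 and $\rho_k\le\rho_{k-1}$. □

**Lemma 7** *Under Assumption 1, for $0\le i<n$,*

$$(n-i)W_n\le\Big(\frac{2\Lambda}{\sqrt{\rho_i}}+12R_n\sqrt{\frac{n-i}{t}}\Big)\sqrt{W_i}. \tag{4.10}$$

*Proof.* Define

$$L_k=L(u_{k+1},\lambda_{k+1}),\qquad Q_k=\langle p_k\mid u_{k+1}-u^*\rangle,\qquad H_k=h^*-L_k+2Q_k.$$

By (3.2) and (3.1), respectively,

$$L_k-Q_k\le L(u^*,\lambda_{k+1})\le h^*,\qquad h^*\le L(u_{k+1},\lambda^*)\le L_k+\langle\lambda^*-\lambda_{k+1}\mid r_k\rangle. \tag{4.11}$$

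Hence, for $k\le n$,

$$-R_n\|p_k\|\le H_k\le\Lambda\|r_k\|+2R_n\|p_k\|. \tag{4.12}$$

Let $1\le k\le n$. The last inequalities of (4.6) and (4.8) give

$$L_k-L_{k-1}\ge\rho_k\|r_k\|^2+\langle p_{k-1}\mid a_k\rangle.$$

With $q_k=p_k-p_{k-1}$, we also have the identity

$$2(Q_k-Q_{k-1})=\langle p_k+p_{k-1}\mid a_k\rangle+\langle q_k\mid u_k+u_{k+1}-2u^*\rangle.$$

Squaring the first assertion of Lemma 6 shows that $\langle p_k\mid a_k\rangle\le-t\|p_k\|^2/2$. Therefore

$$H_k-H_{k-1}\le-\tfrac12W_k+2R_n\|q_k\|.$$

Sum over $k=i+1,\dots,n$. By (4.4), $W_n\le W_k\le W_i$. By (4.4) and the Cauchy–Schwarz inequality, $\sum_k\|q_k\|\le\sqrt{2(n-i)W_i/t}$. With (4.12), we obtain

$$\frac{n-i}{2}W_n\le\Big(\frac{\Lambda}{\sqrt{\rho_i}}+\frac{3R_n}{\sqrt t}+2R_n\sqrt{\frac{2(n-i)}{t}}\Big)\sqrt{W_i}.$$

Since $3+2\sqrt2<6$, this implies (4.10). □

### 4.2 Main Theorem

**Theorem 1** *Under Assumption 1, for every nonincreasing penalty sequence and every $k\ge0$,*

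$$\sqrt{t\|p_k\|^2+\rho_k\|r_k\|^2}\ \le\ \frac{12\Lambda}{(k+1)\sqrt{\rho_k}}+\frac{72R_k}{\sqrt{t(k+1)}}. \tag{4.13}$$

*Proof.* Fix $k$ and set

$$\Gamma=\frac{2\Lambda}{\sqrt{\rho_k}}+12R_k\sqrt{\frac{k+1}{t}},\qquad X=\max_{0\le n\le k}(n+1)^2W_n.$$

Lemmas 5 and 6 give $\rho_0\|r_0\|\le2\Lambda$ and $t\|p_0\|\le3R_k$. Hence $W_0\le\Gamma^2$.

For $1\le n\le k$, take $i=\lfloor(n-1)/2\rfloor$. Then $n-i\ge(n+1)/2$ and $i+1\ge(n+1)/3$, so Lemma 7 gives

$$(n+1)^2W_n\le\frac{(n+1)^2}{(n-i)(i+1)}\,\Gamma\sqrt X\le6\Gamma\sqrt X.$$

Thus $X\le\max\{\Gamma^2,6\Gamma\sqrt X\}$, and $\sqrt X\le6\Gamma$. In particular $\sqrt{W_k}\le6\Gamma/(k+1)$, which is (4.13). □

### 4.3 Convergence to KKT points

**Theorem 2** *Suppose that Assumption 1 holds, that $\mathcal U$ is bounded and that $k\rho_k\to\infty$. Then the following hold.*

*(i) The sequence $(u_k)$ is bounded and $d_{\mathcal U}(u_k)\to0$.*

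*(ii) The sequence $(\lambda_k)$ converges to a point of $\mathcal M$.*

*(iii) $\|p_k\|=O(k^{-1/2})$ and $\|r_k\|+|h(u_{k+1})-h^*|=O((k\rho_k)^{-1/2})$.*

*Proof.* Put $\omega_k=(k+1)\rho_k$. Theorem 1 and the bound $R_k\le\Lambda\sqrt{t/\rho_k}$ give

$$\|r_k\|\le\frac{12\Lambda}{\omega_k}+\frac{72R_k}{\sqrt{t\omega_k}},\qquad \|p_k\|\le\frac{84\Lambda}{\sqrt{t\omega_k}}. \tag{4.14}$$

Consider

$$\Psi(u)=h(u)-h^*+(\|\lambda^*\|+1)\,d_S(c(u)).$$

This function is convex, because $d_S(c(u))=\max\{\langle\lambda\mid c(u)\rangle : \lambda\in D,\ \|\lambda\|\le1\}$. On $C$, the inequality $L(u,\lambda^*)\ge h^*$ gives $\Psi(u)\ge d_S(c(u))$. Hence $\Psi$ is nonnegative on $C$, and its zeros in $C$ form $\mathcal U$. The first part of (4.11), together with (3.1) and (4.14), yields

$$\Psi(u_{k+1})\le R_k\|p_k\|+(2\|\lambda^*\|+\Lambda+1)\|r_k\|=o(1+R_k). \tag{4.15}$$

Suppose that $R_k\to\infty$. Choose an open ball centered at $u^*$ that contains $\mathcal U$. The function $\Psi$ has a positive minimum on the part of its boundary that lies in $C$. By convexity, there is $\alpha>0$ such that $\Psi(u)\ge\alpha\|u-u^*\|$ for all $u\in C$ outside the ball. There are infinitely many $k$ with $\|u_{k+1}-u^*\|=R_k$, and for the large ones $\Psi(u_{k+1})\ge\alpha R_k$. This contradicts (4.15).

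Thus $(u_k)$ is bounded, and (4.15) gives $\Psi(u_k)\to0$. This proves (i). Assertion (iii) follows from (4.13), (4.15) and $\Psi\ge0$.

Since $p_k\to0$, $r_k\to0$ and normal cone maps have closed graphs, any cluster point $(\bar u,\bar\lambda)$ is a KKT pair. The nonincreasing sequence $Z_k(\bar u,\bar\lambda)$ has a subsequence tending to zero. Hence $\lambda_k\to\bar\lambda$, which proves (ii). □

We now turn to mini-batches. Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. For a batch of size $\mathtt m_k$, the variance assumption and the size criterion (4.42) of [1] give

$$\mathbf E[\eta_k|\mathcal F_k]=0,\qquad \mathbf E[\|\eta_k\|^2|\mathcal F_k]\le\nu_k:=\bar\sigma_k^2/\mathtt m_k,\qquad \sum_k\nu_k<\infty. \tag{4.16}$$

We take the numbers $\nu_k$ to be deterministic.

**Theorem 3** *Let $C=\mathbb R^K$, let $S$ be polyhedral, and assume (4.16). Let $(\rho_k)$ be deterministic and nonincreasing, with*

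$$1/\rho_{k+1}-1/\rho_k\to0. \tag{4.17}$$

*Let $\Omega_0$ be the event that (4.1) holds for all $k$. Then $(u_k,\lambda_k)$ converges to a KKT pair a.s. on $\Omega_0$.*

*If $\mu_c=0$ and $t(\mu_h+\rho_0\mu_0^2)\le1/2$, then $\Omega_0$ is certain. In general, $\operatorname{Prob}(\Omega_0)\ge1-O(t)$ as $t\to0$ with the other data fixed.*

Condition (4.17) implies $k\rho_k\to\infty$. The two are equivalent when $(1/\rho_k)$ is concave.

*Proof.* Let $\tau$ be the first index at which (4.1) fails. It is a stopping time. Since $C=\mathbb R^K$, the last term of (4.2) has conditional mean at most $2t\nu_k$. On $\{k<\tau\}$, every KKT pair therefore satisfies

$$\mathbf E[Z_{k+1}(u,\lambda)|\mathcal F_k]\le Z_k(u,\lambda)+2t\rho_0\nu_k. \tag{4.18}$$

By Lemma 3 applied to the stopped process, $Z_k(u,\lambda)$ converges a.s. on $\Omega_0$. By (4.3), $(\lambda_k)$ and $(v_k)$ are bounded there.

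Fix $u\in\mathcal U$ and $N\in\mathbb N$. Let $\tau_N$ be the smaller of $\tau$ and the first index with $\|v_k\|>N$. Write $\bar\Theta_k=\mathbf E[\Theta_k(u)|\mathcal F_k]$ and $\delta_k=d_{\mathcal M}(\lambda_k)$. We have

$$\mathcal M=\{v\in D:\nabla_1L(u,v)=0,\ \langle v\mid c(u)\rangle=0\}.$$

Lemmas 2 and 1(ii) thus give, on $\{k<\tau_N\}$,

$$d_{\mathcal M}(v_k)\le\kappa\Big(\|g_k\|+\sqrt{B_{v_k}(u,u_k)/t}+|\langle v_k\mid c(u)\rangle|\Big).$$

Here $t^2\|g_k\|^2\le\mathbf E[\|a_k\|^2|\mathcal F_k]$ and $|\langle v_k\mid c(u)\rangle|\le N\|c(u)\|$. Also $\|\lambda_k-v_k\|=\rho_k\|\tilde r_k\|$ and $\|\lambda_{k+1}-v_k\|\le\rho_0\mu_0\|a_k\|$. Hence there is a deterministic constant $A$, depending on $u$ and $N$ but not on $k$, such that

$$\delta_k^2+\mathbf E[\delta_{k+1}^2|\mathcal F_k]\le A\bar\Theta_k\qquad\text{on }\{k<\tau_N\}. \tag{4.19}$$

Set $V_k(u)=\|u_k-u\|^2/t+\delta_k^2/\rho_k$. Apply (4.2) with $\lambda=P_{\mathcal M}\lambda_k$ and use (4.19). On $\{k<\tau_N\}$,

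$$\mathbf E[V_{k+1}(u)|\mathcal F_k]\le V_k(u)-\Big(1-A\Big(\frac1{\rho_{k+1}}-\frac1{\rho_k}\Big)\Big)\bar\Theta_k+2t\nu_k.$$

By (4.17), the factor in parentheses is eventually at least $1/2$. Apply Lemma 3 to the stopped process and let $N\to\infty$. Almost surely on $\Omega_0$, the sequence $V_k(u)$ converges, $(u_k)$ is bounded, and

$$\sum_k\rho_k\big(\delta_k^2/\rho_k+\|g_k\|^2+\|\tilde r_k\|^2\big)<\infty. \tag{4.20}$$

By considering a countable dense set of KKT pairs and using boundedness, we may assume that $V_k(u)$ and $Z_k(u,\lambda)$ converge for all KKT pairs simultaneously.

Since $\sum_k\rho_k=\infty$, the expression in parentheses in (4.20) tends to zero along a subsequence. Refine it so that $(u_k,\lambda_k)\to(\bar u,\bar\lambda)$. By (3.1) and the definition of $g_k$, the limit is a KKT pair. Both $V_k(\bar u)$ and $Z_k(\bar u,\bar\lambda)$ tend to zero along this subsequence, hence along the whole sequence. This proves convergence.

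The assertion for $\mu_c=0$ is immediate. If $\mu_c>0$ and $t$ is small, then (4.3) shows that $\tau<\infty$ forces $Z_\tau(u^*,\lambda^*)\ge(8t\mu_c)^{-2}$. Summing (4.18) up to $\tau$ and using Markov's inequality gives

$$\operatorname{Prob}(\tau<\infty)\le64t^2\mu_c^2\Big(\Lambda^2+2t\rho_0\sum_k\nu_k\Big)=O(t).\qquad\square$$

### 4.4 Sharpness of the threshold

For $\varsigma>0$, consider the instance

$$h=0,\qquad c(u)=\varsigma u,\qquad S=\{0\},\qquad C=\mathbb R. \tag{4.21}$$

Its only KKT pair is $(0,0)$. The exact ALM reaches it in two iterations, whatever the penalties. Algorithm 1 with exact gradients becomes

$$u_{k+1}=(1-t\varsigma^2\rho_k)u_k-t\varsigma\lambda_k,\qquad \lambda_{k+1}=\lambda_k+\varsigma\rho_ku_{k+1}. \tag{4.22}$$

This is a linear map with determinant $1-t\varsigma^2\rho_k$.

**Theorem 4** *Let $t>0$ and suppose that $\rho_k\le a/(k+1)$ for all $k$. Choose $\varsigma>0$ such that $\theta:=ta\varsigma^2<1/2$. Then (4.21) satisfies Assumption 1. However, for every starting point outside one line of $\mathbb R^2$,*

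$$\limsup_{k\to\infty}|c(u_k)|=\infty.$$

*Proof.* Assumption 1 holds because $\ell=0$ and $t\rho_0\varsigma^2\le\theta$.

Consider a solution of (4.22) with $|u_j|\le R$ for all $j$. For $1\le k\le j<k+n$, we have $|v_j-\lambda_k|\le na\varsigma R/k$. Summing $u_{j+1}-u_j=-t\varsigma v_j$ over these $j$ gives

$$t\varsigma n|\lambda_k|\le2R+\theta Rn^2/k.$$

The choice $n=\lceil\sqrt k\rceil$ shows that $\lambda_k=O(k^{-1/2})$.

Suppose that two linearly independent solutions have bounded primal components. Their determinant $u_k\lambda_k'-u_k'\lambda_k$ is then $O(k^{-1/2})$. It is also a fixed nonzero multiple of

$$\prod_{j<k}(1-t\varsigma^2\rho_j)\ge\prod_{j<k}\Big(1-\frac\theta{j+1}\Big),$$

and the last product is of order $k^{-\theta}$. This contradicts $\theta<1/2$. The starting points with bounded $(u_k)$ therefore form a subspace of dimension at most one. □

Theorems 2 and 4 give the answer to our question.

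**Corollary 1** *Let $(\rho_k)$ be nonincreasing, and suppose that $k\rho_k$ has a limit in $[0,\infty]$. Then $d_{\mathcal U}(u_k)\to0$ for every instance with bounded $\mathcal U$ and every initialization satisfying Assumption 1 if and only if this limit is infinite.*

**Remark 1** Convexity cannot be dropped. For $h(u)=-u^2/2$, $c(u)=u$, $S=\{0\}$ and $C=\mathbb R$, one iteration has determinant $1+t-t\rho_k>0$. If $\rho_k\to0$ at any rate, the product of these determinants diverges. Hence $(u_k,\lambda_k)$ is unbounded for all starting points outside a line.

## 5 Iteration Complexity

For bounded $C$, Theorem 1 directly gives a bound that does not depend on the dimension.

**Corollary 2** *Suppose that Assumption 1 holds and that $C$ has diameter $R$. Then $\|r_k\|\le\varepsilon$ and $\|p_k\|\le\varepsilon\sqrt{\rho_k/t}$ whenever*

$$(k+1)\rho_k\ge\max\Big\{\frac{24\Lambda}{\varepsilon},\ \frac{(144R)^2}{t\varepsilon^2}\Big\}.$$

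For a constant penalty $\rho$, the number of iterations is

$$O\Big(\frac{\Lambda}{\rho\varepsilon}+\frac{R^2}{t\rho\varepsilon^2}\Big). \tag{5.1}$$

The usual last-iterate argument [8, 9] combines a distance inequality with monotonicity of the residual. Here it gives $\sum_k\rho_kW_k=O(\Lambda^2)$, and hence $\|r_k\|^2=O(\Lambda^2/(\rho_ks_k))$, where $s_k=\sum_{j\le k}\rho_j$. For a constant penalty, this means $O(\Lambda^2/(\rho\varepsilon)^2)$ iterations. The first term of (5.1) is the square root of that quantity, and it has the same order as the bound for the exact ALM [3, 4].

Both terms in the bound (4.14) on $\|r_k\|$ are needed.

**Proposition 1** *Fix $t$, a nonincreasing sequence $(\rho_j)$ and an index $k$. There are scalar instances satisfying Assumption 1 for which*

*(i) $R_k\le2$, $\Lambda^2\le4\rho_0/t$ and $d_S(c(u_{k+1}))=(2ts_k)^{-1/2}$;*

*(ii) $R_k=\sqrt{2t\rho_0}/s_k$, $\Lambda^2\le3$ and $d_S(c(u_{k+1}))=1/s_k$.*

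*Proof.* (i) Take (4.21) with $\varsigma^2=1/(2ts_k)$. The maps (4.22) are invertible, so we can choose the starting point for which $(u_{k+1},\lambda_{k+1})=(1,0)$.

Let $N_j(u,\lambda)=(u^2/t+\lambda^2/\rho_j)^{1/2}$. By Lemma 4, step $j$ is nonexpansive for $N_j$. Its smallest singular value in that norm is therefore at least its determinant. Since $N_{j+1}\ge N_j$ and $\prod_{j\le k}(1-t\varsigma^2\rho_j)\ge1/2$, we obtain $N_j(u_j,\lambda_j)\le2/\sqrt t$ for $j\le k+1$. The assertions follow.

(ii) Let $\varsigma^2=1/(2t\rho_0)$ and $R=1/(\varsigma s_k)$. Take $h(u)=-\varsigma u$, $c(u)=\varsigma u$, $S=\{0\}$ and $C=[0,R]$, with $(u^*,\lambda^*)=(0,1)$. Start from $(R,0)$. By induction, $v_j=\lambda_{j+1}=s_j/s_k\le1$ and $u_{j+1}=R$ for $j\le k$. Finally, $\Lambda^2=1+2\rho_0^2/s_k^2\le3$. □

For $\rho_k=\rho_0(k+1)^{-\beta}$ with $0\le\beta<1$, the sum $s_k$ is of order $k\rho_k$. The worst-case feasibility rate of the last iterate is therefore exactly of order $k^{-(1-\beta)/2}$.

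## 6 Comparison and Related Work

The pair of updates $v_k,\lambda_{k+1}$ goes back to the predictor–corrector method of Chen and Teboulle [10]. Linearized ALMs with a fixed penalty are analyzed by Xu [11]. For affine equalities and a constant penalty, Algorithm 1 is a primal–dual splitting method of the type in [12, 13]. The variable-step theorems in [14, 15] keep the dual stepsize bounded away from zero. Recent single-loop methods also use growing penalties [16, 17]. We know of no earlier threshold for a penalty that vanishes while the primal stepsize stays fixed.

Lemma 4 is a standard type of estimate. Lemma 6 adapts the residual monotonicity arguments of He and Yuan [8] and of Cai, Oikonomou and Zheng [9]. The additional ingredient is Lemma 7. Its idea, bounding first differences by the size of a sequence and its second differences, is that of Landau's inequality [18].

**Table 1** Conditions on the penalty and last-iterate constraint residual

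| Method | Primal update | Penalty or dual stepsize | Residual |
|---|---|---|---|
| Exact ALM [3, 4] | Minimization | $s_k\to\infty$ | $O(\Lambda/s_k)$ |
| Argument of [8, 9] | One step | Constant | $O(\Lambda/(\rho\sqrt k))$ |
| Variable steps [14, 15] | One step | Bounded below | Tends to zero |
| [1] (nonconvex) | One step | Set by a rule, with $k\rho_k\to\infty$ assumed | $O(1/\sqrt{k\rho_k})$ |
| This paper | One step | Nonincreasing, $k\rho_k\to\infty$ | $O(\Lambda/(k\rho_k)+R_k/\sqrt{tk\rho_k})$ |

It remains to ask whether the rule of [1] stays above the threshold. In general it does not, and the descent property used in [1] explains why. For affine constraints, the restrictions on $t_k$ and $\rho_k$ below follow from the line search and Step 1 of that paper.

**Proposition 2** *Run Steps 1–3 of Algorithm 1 with exact gradients and $\lambda_0=0$, without assuming convexity. Use stepsizes $t_k\le1/16$ such that $\nabla_1\mathcal L_{\rho_k}(\cdot,\lambda_k)$ is $1/t_k$-Lipschitz on $C$. Suppose that $\rho_k\mu_0^2\le2$ and $\rho_{k+1}\le3\rho_k/2$ for all $k$, and that*

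$$\rho_k\|\tilde r_k\|^2\le\|u_k-u_{k-1}\|^2\qquad(k\ge1). \tag{6.1}$$

*If $h(u_0)+3\rho_0d_S^2(c(u_0))<h^*$, then no cluster point of $(u_k,\lambda_k)$ is a KKT pair.*

*Proof.* The primal step lowers $\mathcal L_{\rho_k}(\cdot,\lambda_k)$ by at least $\|a_k\|^2/(2t_k)\ge8\|a_k\|^2$.

By (2.1), $\mathcal L_\rho(u_{k+1},\lambda)$ is jointly concave in $(\lambda,\rho)$, with gradient $(r_k,\|r_k\|^2/2)$ at $(\lambda_k,\rho_k)$. Updating the multiplier and the penalty therefore raises it by at most

$$\tfrac54\rho_k\|r_k\|^2\le\tfrac52\rho_k\|\tilde r_k\|^2+5\|a_k\|^2,$$

where we used (3.1). Thus

$$\mathcal L_{\rho_{k+1}}(u_{k+1},\lambda_{k+1})+3\|a_k\|^2\le\mathcal L_{\rho_k}(u_k,\lambda_k)+\tfrac52\rho_k\|\tilde r_k\|^2.$$

By (6.1), the left-hand side is nonincreasing in $k$. For $k=0$, the right-hand side equals $h(u_0)+3\rho_0d_S^2(c(u_0))$. Since $L\le\mathcal L_\rho$ on $C\times D$, we get $\sup_kL(u_k,\lambda_k)<h^*$. At a KKT pair, however, $L=h\ge h^*$. □

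The hypothesis on the starting point holds, for example, for $h(u)=(u-1)^2/2$ with the constraint $u=0$, when $u_0=1$ and $\rho_0<1/6$.

Theorem 2 supplies a safeguard for convex problems. Let $\hat\rho_k$ be the value proposed by any rule, and use

$$\rho_k=\max\{\underline\rho_k,\ \min\{\rho_{k-1},\hat\rho_k\}\},$$

where $(\underline\rho_k)$ is nonincreasing, $\underline\rho_0\le\rho_0$ and $k\underline\rho_k\to\infty$. The resulting penalties satisfy the hypotheses of Theorem 2. By Theorem 4, no floor of order $1/k$ is safe for all rules.

Three cases are not settled here: penalties for which $k\rho_k$ is unbounded without tending to infinity, unbounded solution sets outside the setting of Theorem 3, and primal stepsizes chosen by a line search.
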